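# An Elementary Proof of the Limit Theorem for the High-Dimensional Portfolio Efficiency Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chernov, Kelly, Malamud and Schwab (2025) show that a ridge-regularized Gibbons-Ross-Shanken statistic, once centered and scaled, is asymptotically standard normal when the number of test assets is proportional to the sample size. Their proof invokes a difficult central limit theorem from Random Matrix Theory. We give a short, self-contained proof. Removing two dates from the sample reduces the problem to inverting a $2\times2$ matrix, and a first-order expansion then yields the differential equation of the Gaussian characteristic function. We use no truncation, martingale central limit theorem, or limiting eigenvalue distribution. The proof needs only four moments and covers general residual covariance matrices, multiple factors, and local alternatives.

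**Keywords:** efficient portfolio, testing, ridge regularization, central limit theorem, random matrix theory

**JEL:** C12, C55, G12

## 1 Introduction

A factor portfolio is mean-variance efficient when the test assets have no alpha with respect to it. Gibbons, Ross and Shanken (1989) (GRS) test this restriction with a quadratic form in the estimated alphas, weighted by the inverse of the residual covariance matrix. That inverse does not exist when the number of assets, $P$, exceeds the number of dates, $T$. Chernov, Kelly, Malamud and Schwab (2025) (CKMS) therefore add a ridge penalty. Their main result, Theorem 5, gives an observable centering and scaling under which the statistic is asymptotically standard normal.

The result is much easier to use than to verify. CKMS deduce it from a theorem of Li, Aue and Paul (2020), which extends the fifty-page analysis of Hotelling's statistic by Pan and Zhou (2011). Even for a single value of the penalty, that approach has several substantial stages. It truncates the innovations, bounds high moments, and reduces the statistic to a martingale. It then finds the limit of the martingale's conditional variance and, in a separate calculation, approximates the mean to within $o(T^{-1/2})$.

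We replace these stages with one estimate. The statistic is governed by a weighted sum of the entries of a $T\times T$ matrix $Q$. We compute the expectation of one off-diagonal entry $Q_{st}$ multiplied by a complex exponential of that sum, integrating only over dates $s$ and $t$. Adding up over pairs of dates delivers the mean, the variance, and normality together. Apart from textbook probability and linear algebra, the only input is the Efron-Stein inequality. Appendices A and B contain the entire proof.

The argument also uses less than CKMS do. The eigenvalue distribution of the residual covariance matrix need not converge, and the innovations may have different distributions across assets. The bounded regressors required by the theorem that CKMS invoke are replaced by Huber's (1973) weaker condition of vanishing leverage. A short additional calculation recovers the CKMS results on local power.

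The literature on regularized Hotelling tests includes Chen, Paul, Prentice and Wang (2011), who treat Gaussian data, and Li, Aue, Paul, Peng and Wang (2020), who allow a class of sub-Gaussian distributions. Li, Aue and Paul (2020) need only four moments. They also cover general analytic shrinkage and several simultaneous restrictions, which the CKMS test does not use and we do not pursue. The martingale approach to such quadratic forms appears in Bai, Miao and Pan (2007) and is streamlined, for elliptical data, by Yin and Zhou (2023). Recent work that combines several penalties relies on the same foundations. Zhao and Zhuang (2026) apply the theorem of Li, Aue and Paul (2020), and Zhao, Zhou and Feng (2026) use truncation and deterministic equivalents.

The closest paper in technique is Li, Pan and Zhou (2026), who study the unregularized statistic with $P<T$ under tail conditions weaker than ours. They write it as a quadratic form in a $T\times T$ projection, which is the zero-penalty, no-factor case of our Proposition 2. They also use a two-column identity to study the mean of an off-diagonal entry. Their normal limit comes from truncation, sign symmetrization, and replacement of independent rows one at a time. Independent rows are available to them because the unregularized statistic does not depend on the population covariance matrix. The ridge statistic lacks this invariance.

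Proving normality through a differential equation for the characteristic function is Tikhomirov's (1980) version of Stein's (1972) method. Lytova and Pastur (2009) and Shcherbina (2011) use it for traces of random matrices. The estimates in our Appendix A are of a standard kind, and Appendix C follows the usual derivation of a deterministic equivalent (Silverstein, 1995; Hachem, Loubaton, Najim and Vallet, 2013). Our contribution is the two-date estimate in Lemma B.1, which we have not seen elsewhere, and the short proof that it makes possible.

## 2 The Test Statistic

### 2.1 The Setup

Excess returns $R_t\in\mathbb R^P$ and factor returns $R_t^M\in\mathbb R^L$, with $L$ fixed, satisfy

$$R_t=\alpha+BR_t^M+\varepsilon_t,\qquad \varepsilon_t=\Sigma^{1/2}u_t,\qquad t=1,\dots,T. \tag{1}$$

Let $\bar\alpha$ be the least-squares intercept and $\hat\Sigma$ the sample covariance matrix of the least-squares residuals. Let $\bar R^M$ and $\hat\Sigma_M$ be the sample mean and covariance matrix of the factors, and put $\hat\theta_M^2=(\bar R^M)'\hat\Sigma_M^{-1}\bar R^M$. All sample covariances have divisor $T$. The largest leverage in the regression is

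$$\mathrm{lev}_T=\max_t\ T^{-1}\left(1+(R_t^M-\bar R^M)'\hat\Sigma_M^{-1}(R_t^M-\bar R^M)\right),$$

with $\mathrm{lev}_T=1$ if $\hat\Sigma_M$ is singular.

**Assumption 1** *For some constant $K$, the following hold as $T\to\infty$.*

- *The vectors $u_1,\dots,u_T$ are i.i.d. Their coordinates are independent, with $E[u_{k,t}]=0$, $E[u_{k,t}^2]=1$, and $E[u_{k,t}^4]\le K$.*
- *$T^{1/2}(P/T-c)\to0$ for some $c\in(0,\infty)$.*
- *$\|\Sigma\|\le K$ and $P^{-1}\operatorname{tr}\Sigma\ge1/K$.*
- *The factors are independent of the innovations, and $\mathrm{lev}_T\to0$ in probability.*

The first three conditions follow from Assumption 1 of CKMS. The fourth needs a comment. The only explicit condition that CKMS place on the factor is a positive, bounded variance. Their proof, however, treats the factor as the fixed design in Li, Aue and Paul (2020), whose condition C5 requires bounded regressors with a nonsingular limiting moment matrix (see also Zhao and Zhuang, 2026). Such designs have $\mathrm{lev}_T=O(1/T)$.

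Our condition further admits every stationary ergodic factor that is independent of the innovations and has a finite, nonsingular covariance matrix. Appendix D shows that a bound on the variance alone is not enough for the theorem to hold.

### 2.2 The Limit Distribution

For a penalty $z>0$, CKMS define

$$\hat W(z)=\frac{\bar\alpha'(zI+\hat\Sigma)^{-1}\bar\alpha}{1+\hat\theta_M^2},\qquad \hat\xi(z;c)=\frac{1}{1-c+czP^{-1}\operatorname{tr}\big((zI+\hat\Sigma)^{-1}\big)}-1,$$

and $\hat\Delta(z;c)=2(\hat\xi+z\hat\xi')(1+\hat\xi)^2$, where $\hat\xi'=\partial\hat\xi/\partial z$. The following result is their Theorem 5 together with its multi-factor version, their Theorem D.2.

**Theorem 1** *Let Assumption 1 hold and let $\alpha=0$. For every $z>0$,*

$$S_T=\frac{T^{1/2}(\hat W(z)-\hat\xi(z;c))}{\hat\Delta(z;c)^{1/2}}\ \to\ N(0,1) \tag{2}$$

*in distribution.*

See Appendix B. The proof also shows that $S_T$ is well defined with probability tending to one.

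### 2.3 From Assets to Dates

All three ingredients of (2) can be read off one matrix indexed by dates. Define

$$x_t=(zT)^{-1/2}\varepsilon_t,\qquad X=(x_1,\dots,x_T),\qquad Q=(I+X'X)^{-1},\qquad q_j=T^{-1}\operatorname{tr}(Q^j).$$

The estimated intercept is $\bar\alpha=T^{-1}\sum_t\psi_tR_t$, where $\psi_t=1-(R_t^M-\bar R^M)'\hat\Sigma_M^{-1}\bar R^M$. Let $V\in\mathbb R^{T\times(L+1)}$ have orthonormal columns that span the constant and the $L$ factor series, with first column $\psi/\|\psi\|$. Then $\mathrm{lev}_T=\max_t(VV')_{tt}$.

**Proposition 2** *Under Assumption 1, there are $\hat q_j=q_j+o(T^{-1/2})$, $j=1,2$, such that*

$$1+\hat\xi=\frac1{\hat q_1},\qquad \hat\Delta=\frac{2(\hat q_2-\hat q_1^2)}{\hat q_1^4}. \tag{3}$$

*If $\alpha=0$, then also*

$$1+\hat W=\left[(V'QV)^{-1}\right]_{11}. \tag{4}$$

See Appendix A.

The test thus compares a quadratic form in $Q$ with the average eigenvalue of $Q$, and scales the difference by the dispersion of the eigenvalues. The next result describes this comparison.

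**Proposition 3** *Let Assumption 1 hold and put $q=E[Q_{11}]$. There is a deterministic $\sigma=\sigma_T$ such that $q$ and $\sigma$ are bounded away from zero and infinity, and:*

*(i) $q_1=q+o_P(T^{-1/2})$ and $2(q_2-q_1^2)=\sigma^2+o_P(1)$.*

*(ii) For any deterministic unit vectors $v\in\mathbb R^T$ with $\max_t|v_t|\to0$,*

$$T^{1/2}(v'Qv-q)/\sigma\ \to\ N(0,1)\quad\text{in distribution.}$$

See Appendix A for (i) and Appendix B for (ii).

### 2.4 An Interpretation of the Proof

The idea behind part (ii) is as follows. The diagonal of $Q$ contributes almost nothing to $F=T^{1/2}(v'Qv-q)$, so it suffices to evaluate $E[Q_{st}e^{i\lambda F}]$ for $s\neq t$. Hold all other dates fixed. Then $F$ consists of a constant, a function of $u_s$, a function of $u_t$, and a small interaction.

Without the interaction, $e^{i\lambda F}$ would be a function of $u_s$ times a function of $u_t$, and $Q_{st}$ is nearly orthogonal to such products. The part of the interaction that survives averaging is $2T^{1/2}v_sv_tQ_{st}$. Expanding it to first order produces $Q_{st}^2$, whose average is the dispersion in (3).

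## 3 Power of the Test

A non-zero alpha leaves $\hat\Sigma$ unchanged and shifts $\bar\alpha$. Its effect on the statistic is as follows.

**Theorem 4** *Let Assumption 1 hold. Suppose that $\alpha$ and the factors are jointly independent of the innovations and that $T^{1/2}\|\alpha\|^2=O_P(1)$. Then*

$$S_T-\frac{T^{1/2}\alpha'(zI+\hat\Sigma)^{-1}\alpha}{(1+\hat\theta_M^2)\,\hat\Delta^{1/2}}\ \to\ N(0,1) \tag{5}$$

*in distribution. Suppose further that the eigenvalue distribution of $\Sigma$ converges weakly to $H$. Let $q_*=q_*(z)$ be the unique positive solution of*

$$q_*=1-c+c\int\frac{z}{z+q_*\nu}\,H(\mathrm d\nu), \tag{6}$$

*and put $\xi=1/q_*-1$. Then, in probability, $\hat\Delta\to\Delta=2(\xi+z\xi')(1+\xi)^2>0$ and*

$$T^{1/2}\alpha'(zI+\hat\Sigma)^{-1}\alpha-T^{1/2}\alpha'(zI+q_*\Sigma)^{-1}\alpha\ \to\ 0. \tag{7}$$

See Appendix C.

Assumption 2 of CKMS draws $\alpha$ at random so that $T^{1/2}\alpha'(zI+\Sigma)^{-1}\alpha$ has a limit $m_\Sigma(-z;\Omega_\alpha)$ for $z>0$. This implies $T^{1/2}\|\alpha\|^2=O_P(1)$. When $\hat\theta_M^2$ converges to a constant $\theta_M^2$, Theorem 4 gives

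$$S_T\to N\left(\frac{\mathcal H}{\Delta^{1/2}},\,1\right),\qquad \mathcal H=\frac{m_\Sigma(-z/q_*;\Omega_\alpha)}{q_*(1+\theta_M^2)}.$$

Together with (7), this recovers their Theorems 6 and 7.

## 4 Conclusion

The null distribution of the regularized GRS statistic follows from a calculation that involves two dates at a time. The observable centering and scaling are functions of the mean and variance of the eigenvalues of $Q$, and the proof uses them in that form. The Marčenko-Pastur equation (6) is needed only to express the limiting power in terms of population quantities.

## A Proofs of Auxiliary Results

Throughout, $T$ is large and $C$ denotes constants that do not depend on $T$ or on the dates. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the $L^p$ norm. Let $\Psi=\Sigma/(zT)$, so that $x_t=\Psi^{1/2}u_t$ and $\|\Psi\|\le C/T$. Let $G=(I+XX')^{-1}$, and let $G_t$ be the same matrix computed without date $t$. Because $XX'$ and $X'X$ have the same non-zero eigenvalues, $\operatorname{tr}(Q^j)=T-P+\operatorname{tr}(G^j)$.

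### A.1 Four Standard Facts

**Moments.** For a deterministic vector $w$ and symmetric matrix $A$, direct expansion gives

$$\|w'u_t\|_4\le C\|w\|,\qquad \operatorname{Var}(u_t'Au_t)=2\operatorname{tr}A^2+\sum_k(E[u_{k,t}^4]-3)A_{kk}^2\le C\operatorname{tr}A^2. \tag{A.1}$$

**The Efron-Stein inequality** (Efron and Stein, 1981; Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $Y,Y_1,\dots,Y_T$ are square-integrable functions of independent $u_1,\dots,u_T$, and $Y_t$ does not depend on $u_t$, then

$$\operatorname{Var}(Y)\le\sum_tE[(Y-Y_t)^2]. \tag{A.2}$$

**Rank-one updates.** By the Sherman-Morrison formula,

$$G_t-G=\frac{G_tx_tx_t'G_t}{1+x_t'G_tx_t}. \tag{A.3}$$

This matrix has rank and norm at most one. Hence, for any matrices $X$ and $M$, deleting a column of $X$ changes $\operatorname{tr}((GM)^j)$ by at most $j\|M\|^j$, for $j=1,2$. We call this the *rank-one bound*.

**Block inversion.** Let $(V_1,V_0)$ be an orthogonal $T\times T$ matrix, and put $X_1=XV_1$ and $X_0=XV_0$. In this basis, the Schur complement of $I+X_0'X_0$ in $I+X'X$ is $I+X_1'\big(I-X_0(I+X_0'X_0)^{-1}X_0'\big)X_1$. Therefore

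$$(V_1'QV_1)^{-1}=I+X_1'(I+X_0X_0')^{-1}X_1. \tag{A.4}$$

For $v\in\mathbb R^T$ and $v^0=V_0'v$, the block inversion formula also gives

$$v'Qv=(v^0)'(I+X_0'X_0)^{-1}v^0+\rho'(V_1'QV_1)\rho,\qquad \rho=V_1'v-X_1'X_0(I+X_0'X_0)^{-1}v^0. \tag{A.5}$$

**Proof of Proposition 2.** We have $\sum_t\psi_t=T$, $\sum_t\psi_tR_t^M=0$, and $\|\psi\|^2=T(1+\hat\theta_M^2)$. Thus

$$\frac{X\psi}{\|\psi\|}=\frac{\bar\alpha-\alpha}{\big(z(1+\hat\theta_M^2)\big)^{1/2}},\qquad \hat\Sigma=zX(I-VV')X'. \tag{A.6}$$

Equation (4) is now the $(1,1)$ entry of (A.4) with $V_1=V$.

Put $\hat G=(I+\hat\Sigma/z)^{-1}$ and $\hat q_j=1-c+cP^{-1}\operatorname{tr}(\hat G^j)$. Then $1+\hat\xi=1/\hat q_1$ and $z\,\partial\hat q_1/\partial z=\hat q_1-\hat q_2$. It follows that $\hat\xi+z\hat\xi'=(\hat q_2-\hat q_1^2)/\hat q_1^2$, which proves (3). Finally, $XX'=\hat\Sigma/z+(XV)(XV)'$, so $L+1$ applications of the rank-one bound give $|\hat q_j-q_j|\le|P/T-c|+2(L+1)/T$. □

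### A.2 Removing Two Dates

Fix $s\ne t$, let $X_0$ collect the other columns of $X$, and write $E_0$ for expectation conditional on the innovations at the other dates. For $j\in\{s,t\}$, define

$$A=\Psi^{1/2}(I+X_0X_0')^{-1}\Psi^{1/2},\qquad a_j=1+u_j'Au_j,\qquad g=u_s'Au_t,\qquad D=a_sa_t-g^2.$$

The matrix $A$ is positive semidefinite and independent of $(u_s,u_t)$, and $\|A\|\le C/T$. In particular, $a_s,a_t,D\ge1$. Taking $V_1=(e_s,e_t)$ in (A.4) gives

$$\begin{pmatrix}Q_{ss}&Q_{st}\\Q_{st}&Q_{tt}\end{pmatrix}=\frac1D\begin{pmatrix}a_t&-g\\-g&a_s\end{pmatrix}. \tag{A.7}$$

We define two constants, which do not depend on $(s,t)$:

$$d=\frac1{1+E[\operatorname{tr}A]},\qquad \sigma^2=2d^4\,T\,E[\operatorname{tr}A^2].$$

**Lemma A.1** *The constants $d$ and $\sigma$ are bounded away from zero and infinity. Each of*

$$\|g\|_4,\qquad \|a_j^{-1}-d\|_2,\qquad \|D^{-1}-d^2\|_2,\qquad \|Q_{jj}-d\|_2,\qquad \|2d^4T\operatorname{tr}A^2-\sigma^2\|_2$$

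*is at most $CT^{-1/2}$.*

**Proof of Lemma A.1.** Since $\|A\|\le C/T$, we have $1/C\le d\le1$ and $\sigma\le C$. For a deterministic unit vector $y$, Jensen's inequality gives

$$E[y'(I+X_0X_0')^{-1}y]\ge(1+E\|X_0'y\|^2)^{-1}\ge(1+K/z)^{-1}.$$

Hence $E[\operatorname{tr}A]\ge\operatorname{tr}\Psi/(1+K/z)\ge1/C$. As $\operatorname{tr}A^2\ge(\operatorname{tr}A)^2/P$, we get $\sigma\ge1/C$.

Two applications of (A.1) give $E[g^4]\le CE[(u_t'A^2u_t)^2]\le CT^{-2}$. By the rank-one bound, deleting a date changes $\operatorname{tr}A$ and $T\operatorname{tr}A^2$ by at most $C/T$. By (A.2), both have variance at most $C/T$. This proves the last bound. Together with (A.1), it also gives $\|a_j-d^{-1}\|_2\le CT^{-1/2}$, and hence the second bound. The remaining two follow because $D^{-1}-(a_sa_t)^{-1}$ and $Q_{jj}-a_j^{-1}$ both lie in $[0,g^2]$. □

**Lemma A.2** *For deterministic weights $p_t\ge0$ with $\sum_tp_t=1$, we have $T\operatorname{Var}\left(\sum_tp_tQ_{tt}\right)\le C\sum_tp_t^2$.*

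**Proof of Lemma A.2.** By (A.3), $\operatorname{tr}G=\operatorname{tr}G_t-x_t'G_t^2x_t/(1+x_t'G_tx_t)$. Let $Y_t$ be this expression with the two quadratic forms replaced by their bounded conditional means, $\operatorname{tr}(G_t^2\Psi)$ and $\operatorname{tr}(G_t\Psi)$. Then (A.1) gives $E[(\operatorname{tr}G-Y_t)^2]\le C/T$, and (A.2) gives $\operatorname{Var}(\operatorname{tr}Q)\le C$.

The dates are exchangeable, so $T(T-1)\operatorname{Cov}(Q_{11},Q_{22})\le\operatorname{Var}(\operatorname{tr}Q)\le C$. Also, $\operatorname{Var}(Q_{11})\le C/T$ by Lemma A.1. Therefore $\operatorname{Var}(\sum_tp_tQ_{tt})\le CT^{-1}\sum_tp_t^2+CT^{-2}$. The claim follows because $\sum_tp_t^2\ge1/T$. □

**Proof of Proposition 3(i).** Lemma A.1 gives $q=d+o(1)$ and the bounds on $q$ and $\sigma$. Lemma A.2 with $p_t=1/T$ gives $q_1=q+O_P(1/T)$. By exchangeability, (A.7), Lemma A.1, and the Cauchy-Schwarz inequality,

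$$E[q_2]=E[Q_{ss}^2]+(T-1)E[g^2D^{-2}]=d^2+d^4TE[g^2]+o(1)=q^2+\sigma^2/2+o(1),$$

where we used $E_0[g^2]=\operatorname{tr}A^2$. Finally, $\operatorname{Var}(q_2)\le4/T$ by the rank-one bound and (A.2). □

## B Proof of the Main Result

Let $v$ be as in Proposition 3(ii), and define

$$F=T^{1/2}(v'Qv-q),\qquad \varphi(\lambda)=E[e^{i\lambda F}],\qquad \ell_t=|v_t|+T^{-1/2}.$$

Note that $\max_t\ell_t\to0$ and $\sum_t\ell_t^2\le4$.

**Lemma B.1 (The Two-Date Estimate)** *Uniformly over $s\ne t$ and over $\lambda$ in bounded sets,*

$$E[Q_{st}e^{i\lambda F}]=i\lambda\sigma^2T^{-1/2}v_sv_t\,\varphi(\lambda)+o(\tau),\qquad \tau=T^{-1/2}\ell_s\ell_t. \tag{B.1}$$

**Proof of Lemma B.1.** We argue along an arbitrary sequence of pairs $(s,t)$ and bounded $\lambda$, which gives the uniformity. We use the notation of Section A.2 and the inequalities $\tau\ge\ell_j/T\ge T^{-3/2}$ for $j\in\{s,t\}$.

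**The decomposition.** Apply (A.5) with $V_1=(e_s,e_t)$. The coordinates of $\rho$ are

$$\rho_j=v_j-w'u_j,\qquad w=\Psi^{1/2}X_0(I+X_0'X_0)^{-1}v^0.$$

The vector $w$ depends only on the other dates, and $\|w\|\le CT^{-1/2}$ because $\|X_0(I+X_0'X_0)^{-1}\|\le1$. By (A.1) and conditional independence,

$$\|w'u_j\|_4\le CT^{-1/2},\qquad \|\rho_j\|_4\le C\ell_j,\qquad \|\rho_s\rho_t\|_4\le C\ell_s\ell_t. \tag{B.2}$$

Put $\kappa=\rho'(V_1'QV_1)\rho$, so that $0\le\kappa\le\rho_s^2+\rho_t^2$, and put $h=g/(a_sa_t)$. Since $D=a_sa_t(1-gh)$, equation (A.7) yields the exact identities

$$Q_{st}=-h+gh\,Q_{st},\qquad \kappa=\frac{\rho_s^2}{a_s}+\frac{\rho_t^2}{a_t}-2h\rho_s\rho_t+gh\,\kappa. \tag{B.3}$$

Consequently $F=F_0+\delta_s+\delta_t+\eta+r$, where $F_0$ depends only on the other dates and

$$\delta_j=T^{1/2}\left(\frac{\rho_j^2}{a_j}-dv_j^2\right),\qquad \eta=-2T^{1/2}h\rho_s\rho_t,\qquad 0\le r=T^{1/2}gh\,\kappa\le T^{1/2}g^2(\rho_s^2+\rho_t^2).$$

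By (B.2) and Lemma A.1, $\eta$ and $r$ tend to zero in $L^1$, and

$$\|\delta_j\|_2\le T^{1/2}\left(\|w'u_j\|_4\,\|\rho_j+v_j\|_4+v_j^2\,\|a_j^{-1}-d\|_2\right)\le C\ell_j. \tag{B.4}$$

In particular, $F-F_0\to0$ in probability.

Let $\Phi=e^{i\lambda(F_0+\delta_s+\delta_t)}$. Write $e^{i\lambda\eta}=1+i\lambda\eta\Theta$, where $\Theta=\int_0^1e^{i\lambda y\eta}\,\mathrm dy$ satisfies $|\Theta|\le1$ and tends to one in probability. The first identity in (B.3) gives

$$Q_{st}e^{i\lambda F}=\underbrace{-h\Phi}_{\text{Term 1}}\ \underbrace{-\,i\lambda h\eta\Theta\Phi}_{\text{Term 2}}\ +\underbrace{ghQ_{st}e^{i\lambda F}}_{\text{Term 3}}\ \underbrace{-\,h\Phi e^{i\lambda\eta}(e^{i\lambda r}-1)}_{\text{Term 4}}.$$

**Term 1.** This term equals $-e^{i\lambda F_0}(f_su_s)'A(f_tu_t)$, where $f_j=e^{i\lambda\delta_j}/a_j$. Given the other dates, $f_j$ is a function of $u_j$ alone. The conditional expectation of Term 1 is therefore $-e^{i\lambda F_0}m_s'Am_t$, with $m_j=E_0[f_ju_j]=E_0[(f_j-d)u_j]$.

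The coordinates of $u_j$ are orthonormal in $L^2$, so Bessel's inequality gives $\|m_j\|^2\le E_0|f_j-d|^2$. Moreover, $\|f_j-d\|_2\le C\ell_j$ by (B.4) and Lemma A.1. Hence

$$|E[\text{Term 1}]|\le CT^{-1}\ell_s\ell_t=o(\tau).$$

**Terms 2 and 3.** These terms equal

$$2i\lambda\,\big(T^{1/2}g^2\rho_s\rho_t\big)\,\frac{\Theta\Phi}{(a_sa_t)^2}\qquad\text{and}\qquad-g^3\,\frac{e^{i\lambda F}}{a_sa_tD}.$$

By Hölder's inequality, $T^{1/2}g^2\rho_s\rho_t$ and $g^3$ have $L^{4/3}$ norms at most $C\tau$. Each of the two fractions has modulus at most one and differs from $d^4e^{i\lambda F_0}$ by $o_P(1)$, and thus by $o(1)$ in $L^4$. Using Hölder's inequality again,

$$E[\text{Term 2}+\text{Term 3}]=d^4E\left[e^{i\lambda F_0}\left(2i\lambda T^{1/2}E_0[g^2\rho_s\rho_t]-E_0[g^3]\right)\right]+o(\tau). \tag{B.5}$$

Both conditional moments are explicit. With $\mu_k=E[u_{k,t}^3]$,

$$|E_0[g^3]|=\Big|\sum_{k,l}\mu_k\mu_lA_{kl}^3\Big|\le C\|A\|\operatorname{tr}A^2\le CT^{-2}=o(\tau).$$

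Next, $E_0[\rho_ju_ju_j']=v_jI-N$, where $N=\operatorname{diag}(\mu_kw_k)$. Hence

$$E_0[g^2\rho_s\rho_t]=v_sv_t\operatorname{tr}A^2-(v_s+v_t)\operatorname{tr}(A^2N)+\operatorname{tr}(ANAN).$$

Here $|\operatorname{tr}(A^2N)|\le C\|A\|^2P^{1/2}\|w\|\le CT^{-2}$ and $|\operatorname{tr}(ANAN)|\le C\|A\|^2\|w\|^2\le CT^{-3}$. After multiplication by $T^{1/2}$, the last two terms are $O((\ell_s+\ell_t)T^{-3/2})=o(\tau)$. So (B.5) equals

$$i\lambda T^{-1/2}v_sv_t\,E\left[e^{i\lambda F_0}\,2d^4T\operatorname{tr}A^2\right]+o(\tau).$$

By Lemma A.1 and $F-F_0=o_P(1)$, this expectation is $\sigma^2\varphi(\lambda)+o(1)$. We have obtained the right-hand side of (B.1).

**Term 4.** Its modulus is at most $C|g|\min(1,r)$, and $r\le2T^{1/2}g^2\sum_{j\in\{s,t\}}\big(v_j^2+(w'u_j)^2\big)$. On $[0,\infty)$, the function $\min(1,y)$ is increasing, subadditive, and bounded by both $y$ and $y^{3/4}$. Thus

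$$E|\text{Term 4}|\le C\sum_{j\in\{s,t\}}\left(T^{1/2}v_j^2\,E|g|^3+T^{3/8}E\big[|g|^{5/2}|w'u_j|^{3/2}\big]\right).$$

By Hölder's inequality, the last expectation is at most $\|g\|_4^{5/2}\|w'u_j\|_4^{3/2}\le CT^{-2}$. Therefore

$$E|\text{Term 4}|\le C\left(\frac{v_s^2+v_t^2}{T}+T^{-13/8}\right)\le C\tau\left(|v_s|+|v_t|+T^{-1/8}\right)=o(\tau).\qquad\square$$

**Proof of Proposition 3(ii).** Split $F$ as

$$F=T^{1/2}\sum_{s\ne t}v_sv_tQ_{st}+T^{1/2}\Big(\sum_tv_t^2Q_{tt}-q\Big).$$

Since $\sum_tv_t^4\to0$, the second part tends to zero in $L^2$ by Lemma A.2. Multiply (B.1) by $T^{1/2}v_sv_t$ and sum over $s\ne t$. The errors add up to at most $o(1)(\sum_t\ell_t^2)^2=o(1)$, and $\sum_{s\ne t}v_s^2v_t^2\to1$. Hence, uniformly on bounded sets,

$$\varphi'(\lambda)=iE[Fe^{i\lambda F}]=-\lambda\sigma^2\varphi(\lambda)+o(1).$$

Integrating the derivative of $e^{\lambda^2\sigma^2/2}\varphi(\lambda)$ from zero gives $\varphi(\lambda)=e^{-\lambda^2\sigma^2/2}+o(1)$, again uniformly on bounded sets. As $\sigma$ is bounded away from zero, $\varphi(\lambda/\sigma)\to e^{-\lambda^2/2}$. Lévy's continuity theorem completes the proof. □

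**Proof of Theorem 1.** Suppose first that the factors are deterministic, with $\mathrm{lev}_T\to0$. Every unit vector $v$ in the column space of $V$ has $\max_tv_t^2\le\mathrm{lev}_T$, so Proposition 3(ii) applies to it. By polarization,

$$V'QV=qI+T^{-1/2}\,\Xi,\qquad \Xi=O_P(1),$$

and $\Xi_{11}/\sigma\to N(0,1)$ in distribution. Inverting this matrix in (4), and using (3) and Proposition 3(i), we get

$$1+\hat W=\frac1q-\frac{\Xi_{11}}{T^{1/2}q^2}+O_P(T^{-1}),\qquad 1+\hat\xi=\frac1q+o_P(T^{-1/2}),\qquad \hat\Delta=\frac{\sigma^2}{q^4}+o_P(1).$$

Thus $S_T=-\Xi_{11}/\sigma+o_P(1)$, which proves (2).

For random factors, choose $\epsilon_T\to0$ such that $\operatorname{Prob}(\mathrm{lev}_T\le\epsilon_T)\to1$. The distribution function of $S_T$ converges along every deterministic sequence of designs with $\mathrm{lev}_T\le\epsilon_T$, and hence uniformly over such designs. Conditioning on the factors, which are independent of the innovations, finishes the proof. □

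## C Power Under Local Alternatives

**Lemma C.1** *Let $\bar G=(I+d\Sigma/z)^{-1}$. For all deterministic unit vectors $y\in\mathbb R^P$ and $v\in\mathbb R^T$,*

$$\|y'GXv\|_2\le CT^{-1/2},\qquad \|y'(G-\bar G)y\|_2\le CT^{-1/2}.$$

**Proof of Lemma C.1.** By (A.4), $Q_{tt}=(1+x_t'G_tx_t)^{-1}$, so (A.3) gives $Gx_t=Q_{tt}G_tx_t$. The variable $\zeta_t=y'G_tx_t$ has mean zero and satisfies $\|\zeta_t\|_4\le CT^{-1/2}$. Let $b_t=G_t\sum_{s\ne t}v_sx_s$, which is independent of $u_t$ and has norm at most one. By (A.3),

$$y'GXv-y'b_t=Q_{tt}\zeta_t(v_t-x_t'b_t),\qquad y'Gy-y'G_ty=-Q_{tt}\zeta_t^2.$$

Both differences have second moment at most $CT^{-1}(v_t^2+T^{-1})$. By (A.2), $y'GXv$ and $y'Gy$ have variance at most $C/T$.

It remains to bound the means. By Lemma A.1,

$$|E[y'GXv]|=\Big|\sum_tv_tE[(Q_{tt}-d)\zeta_t]\Big|\le CT^{-1}\sum_t|v_t|\le CT^{-1/2}.$$

With $\bar y=\bar Gy$, the identity $\bar G-G=G(XX'-dT\Psi)\bar G$ gives

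$$y'(\bar G-G)y=\sum_t\left(Q_{tt}\,\zeta_t\,x_t'\bar y-d\,y'G\Psi\bar y\right).$$

In each summand, replace $Q_{tt}$ by $d$ and $G$ by $G_t$. By Lemma A.1, (A.1), and (A.3), the $L^1$ errors are at most $CT^{-3/2}$ and $CT^{-2}$, respectively. The new summand has mean zero because $E[x_tx_t']=\Psi$. □

**Proof of Theorem 4.** Let $y=\alpha/\|\alpha\|$, or any fixed unit vector if $\alpha=0$, and let $X_1=XV$. By independence, Lemma C.1 applies to $y$ and the columns of $V$. From $\hat G=G+GX_1X_1'\hat G$ we get $\hat GX_1=GX_1(I+X_1'\hat GX_1)$. The last factor is $O_P(1)$ because $E[\operatorname{tr}(X_1'X_1)]=(L+1)\operatorname{tr}\Psi$. Hence

$$y'\hat GX_1=O_P(T^{-1/2}),\qquad y'(\hat G-\bar G)y=O_P(T^{-1/2}). \tag{C.1}$$

Let $\hat W_0$ be the statistic computed from the same factors and innovations with $\alpha=0$. By (A.6) and (C.1),

$$\hat W=\hat W_0+\frac{\alpha'(zI+\hat\Sigma)^{-1}\alpha}{1+\hat\theta_M^2}+\|\alpha\|\,O_P(T^{-1/2}).$$

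The last term is $o_P(T^{-1/2})$, and $\hat\xi$ and $\hat\Delta$ do not depend on $\alpha$. So Theorem 1 gives (5).

Now suppose the eigenvalue distribution of $\Sigma$ converges to $H$. Summing the second bound of Lemma C.1 over an orthonormal basis gives $E[\operatorname{tr}G]=\operatorname{tr}\bar G+O(T^{1/2})$. Since $q=d+o(1)$,

$$d=1-c+c\int\frac z{z+\nu d}\,H(\mathrm d\nu)+o(1).$$

The right-hand side of (6) is continuous and non-increasing in $q_*\ge0$ and equals one at zero. Thus (6) has a unique positive solution, and $d\to q_*$. Together with (C.1), this proves (7).

It also shows that $\hat q_1(z)\to q_*(z)$ in probability for each $z>0$. The function $q_*(z)$ is differentiable by the implicit function theorem. The function $\hat q_1(z)$ is concave, so its derivative lies between its left and right difference quotients. The derivative therefore converges in probability to that of $q_*$. Hence $\hat\Delta\to\Delta$, and $\Delta>0$ because $\hat\Delta=\sigma^2/q^4+o_P(1)$. □

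## D Bounded Factor Variance Is Not Enough

This appendix is not used in the proofs above. It shows that the leverage condition cannot simply be dropped.

**Proposition D.1** *There is a sequence of models with $\alpha=0$ that satisfies the first three conditions of Assumption 1, in which the factor is independent of the innovations and has variance $1-1/T$, and for which (2) fails.*

**Proof of Proposition D.1.** Take $P=T$, $z=1$, and $\Sigma=I$. Let the $u_{k,t}$ be i.i.d., equal to $\pm\gamma^{1/2}$ with probability $1/(2\gamma)$ each and to zero otherwise, where $\gamma>1$ is fixed. Let $R_t^M=1+T^{1/2}\mathbf 1_{t=t_*}$, where $t_*$ is an independent, uniformly drawn date. Then $\hat\theta_M^2\to1$.

The regression fits date $t_*$ exactly, so $\hat\Sigma$ does not depend on $u_{t_*}$. Writing $\bar u$ for the mean of the other innovations, we have $\bar\alpha=(1+T^{-1/2})\bar u-T^{-1/2}u_{t_*}$. The event $\mathcal A=\{\operatorname{tr}\hat\Sigma\le2T,\ \|\bar u\|\le2\}$ has probability tending to one by Chebyshev's inequality. On $\mathcal A$, Jensen's inequality gives $\hat q_1=T^{-1}\operatorname{tr}\hat G\ge1/3$, and so $\hat\Delta\le162$ by (3).

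Let $\tilde W$ and $\tilde S_T$ be the statistics obtained by replacing $u_{t_*}$ with an independent copy, and put $Y=T^{1/2}(\hat W-\tilde W)\mathbf 1_{\mathcal A}$. Given $t_*$ and the other dates, $T^{1/2}(1+\hat\theta_M^2)\hat W$ equals $T^{-1/2}u_{t_*}'\hat Gu_{t_*}$ plus an affine function of $u_{t_*}$. The two parts are uncorrelated by symmetry. By (A.1), the conditional variance on $\mathcal A$ is at least $(\gamma-1)T^{-1}\sum_k\hat G_{kk}^2\ge(\gamma-1)/9$. Hence

$$\liminf E[Y^2]\ge(\gamma-1)/18.$$

For a symmetric matrix $M$ and a vector $u$ with independent, uniformly bounded coordinates of mean zero and variance one, $E[(u'Mu-\operatorname{tr}M)^4]\le C(\operatorname{tr}M^2)^2$ (Whittle, 1960). This bound and (A.1) show that $E[Y^4]$ is bounded in $T$, so $Y^2$ is uniformly integrable. Also, $Y^2\le324(S_T^2+\tilde S_T^2)$. If (2) held, we would have $\limsup E[\min(Y^2,n)]\le648$ for every $n$, and therefore $\limsup E[Y^2]\le648$. This is a contradiction for large $\gamma$. □
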